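# A projection proof of non-parametric identifiability for synthetic control models

Claude

*Autonomous unpublished manuscript*

## Abstract

A synthetic control predicts the untreated outcome of one unit from the outcomes of other units. The main theorem of Zeitler, Vlontzos and Gilligan-Lee (2023) states that, when causal mechanisms are invariant, one uniquely determined function makes this prediction at every time point. Their proof, like the later existence proofs we know of, solves an integral equation through a singular value decomposition and Picard's theorem. We obtain the function from a single orthogonal projection, without compactness, densities, spectral theory or twin networks. The theorem is false with its hypotheses exactly as printed, as we show by example. We prove its whole conclusion under one condition that follows from the corrected hypotheses and is also necessary.

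## 1. Introduction

Many policies are applied to a single unit, so their effects cannot be measured by randomisation. Synthetic control methods (Abadie et al., 2010) estimate the missing untreated outcome of this *target* unit from *donor* units that the policy did not reach.

Suppose, for example, that one city introduces a congestion charge. Its traffic depends on unrecorded factors, such as commuting habits, which also drive traffic in other cities. One hopes that some function of traffic elsewhere tracks what the city would have seen without the charge. For this to be useful, the function that works before the charge must still work afterwards.

Zeitler et al. (2023), henceforth ZVG, derive this stability from invariance of the causal mechanisms. Their Theorem 3.2, which builds on their Theorem 3.1, asserts that there is a unique function $h$ of the donors $x^t$ such that

$$
\mathbb E\big(y^t\mid \mathrm{do}(I^t=0),\,I^t=1\big)=\mathbb E\big(h(x^t)\big)\qquad\text{for all }t. \tag{1}
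$$

Here $y^t$ is the target and $I^t$ indicates the intervention. We write $h(x)$ for their $h(x,I=0)$.

Their proof first shows that a conditional expectation operator is compact and takes its singular value decomposition. It then solves one integral equation for each value of the outcome and integrates the solutions to get $h$. Finally it passes to the counterfactual through a twin network and transfers the solution between time points.

We start from an obstruction instead. No $h$ can exist if a change in commuting habits could move the city's traffic while leaving traffic elsewhere almost unchanged. If there is no such change, we consider all changes that move the target by one unit, and take the smallest trace they leave on the donors. Rescaled, that trace is $h$.

The printed theorem needs repair before it can be proved. Its technical conditions omit two hypotheses of Picard's theorem. Its proof also relies on an unstated integrability condition and on overlap between the latent distributions at different times. We therefore prove the theorem in corrected form, and show that the correction gives nothing away.

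Our contributions are these.

1. We prove existence, validity at all time points and uniqueness of $h$ by one projection (Theorems 3.1 and 3.2).
2. We show that our condition follows from the corrected spectral hypotheses (Proposition 3.3) and cannot be weakened (Theorem 3.1).
3. For finite panels, we prove the existence part of (1) with no spectral or summability condition (Theorem 3.4).
4. We give counterexamples to the statement as printed (Section 4).

**Paper organisation.** Section 2 places the argument in the literature. Section 3.1 contains the proof, Section 3.2 connects it to the original hypotheses, and Section 3.3 treats finite panels. Section 4 and the appendices justify the corrections and are not used in the proof.

## 2. Related work

**Identifiability of synthetic controls.** Shi et al. (2021) treated donors as proxies for latent causes and assumed that one *bridge function* $h$ serves at all times. ZVG set out to derive that assumption, and O'Riordan and Gilligan-Lee (2025) use their theorem for donor selection. The model below is that of ZVG, and so is the short uniqueness argument. As in their paper, the result represents the counterfactual through the donors. Estimating $h$ is a further problem, treated by Shi et al. (2021) and Qiu et al. (2022).

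**Existence of bridge functions.** The standard argument, due to Miao et al. (2018), applies Picard's theorem (Kress, 1989, Theorem 15.18) to a conditional density. Guo et al. (2025) review its hypotheses. The simplest version we know applies Picard's theorem directly to the conditional mean (Singh, 2020; Kallus et al., 2021; Ham et al., 2026; Park et al., 2026). That version still passes through compactness and a singular system.

**Invariant causal mechanisms.** Invariance of the proxy and outcome laws given the latent state also appears in Qiu et al. (2022), together with a domination condition like our Definition 3.4. Tsai et al. (2024) transfer bridge functions between domains on similar grounds.

**Range criteria.** The Hilbert space idea we use is classical. In operator language, Theorem 3.1 is the one-vector case of the range criterion of Douglas (1966) and Shmul'yan (1967). Our proof of it adapts the textbook proof of the Riesz representation theorem. Related range conditions occur in instrumental variable theory (Severini and Tripathi, 2012). What we add is the use of this idea in place of the spectral argument for synthetic controls, together with the corrections and the finite-panel result.

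## 3. Methods

### 3.1 Non-parametric identifiability from one projection

The set of time points is finite or countable. All functions are measurable, and equalities between random variables hold almost surely.

**Definition 3.1 (Model).** The latent state, the vector of donors and the target satisfy

$$
u^t=m^t(u^{t-1},\epsilon_u^t),\qquad x^t=f^t(u^t,\epsilon_x^t),\qquad y^t=g^t(u^t,I^t,\epsilon_y^t),
$$

where $I^t\in\{0,1\}$ and the errors $(\epsilon_x^t,\epsilon_y^t)$ are independent of $(u^t,I^t)$. The untreated outcome $y_0^t=g^t(u^t,0,\epsilon_y^t)$ is integrable.

By the definition of a counterfactual in a structural model (Pearl, 2009), the left side of (1) is $\mathbb E(y_0^t\mid I^t=1)$. ZVG take a fixed schedule, in which $I^t$ switches from $0$ to $1$ at a given date (their Figure 1). We also allow $I^t$ to be random.

**Definition 3.2 (Invariance).** For each latent value $v$ and each $i$, the laws of $f^t(v,\epsilon_x^t)$ and $g^t(v,i,\epsilon_y^t)$ do not depend on $t$.

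**Definition 3.3 (Completeness, as in ZVG).** For each $t$, if $k(x^t)$ is square integrable and $\mathbb E(k(x^t)\mid u^t)=0$, then $k(x^t)=0$.

**Definition 3.4 (Reference time).** A reference time is a time point $S$, fixed or drawn independently of the model, such that $y_0^S$ is integrable and

$$
P(u^S\in B)=0\quad\Longrightarrow\quad P(u^t\in B)=0\ \text{ for all }t.
$$

If the laws of the $u^t$ have the same null sets, any single pre-intervention date is a reference time. In general, one can give every date a positive probability, decaying fast enough for integrability.

Fix $S$ and write $u,x,y_0$ for $u^S,x^S,y_0^S$. Let $L^2(x)$ be the space of square-integrable functions of $x$, with $\langle a,b\rangle=\mathbb E(ab)$. A *weight* $w$ is a bounded function of $u$, and its *trace* on the donors is $\hat w=\mathbb E(w\mid x)$.

**Definition 3.5 (Visibility).** The target is *visible* if no sequence of weights satisfies $\mathbb E(w_ny_0)=1$ and $\|\hat w_n\|\to0$.

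To interpret this, take $w$ of mean zero and multiply the latent law by $1+\eta w$ for small $\eta$. The untreated mean moves by $\eta\,\mathbb E(wy_0)$, and the donors' law is multiplied by $1+\eta\hat w$. Visibility thus excludes the obstruction described in the introduction. It takes the place of all the technical conditions of ZVG.

The only fact about Hilbert spaces that we need is the projection theorem: a non-empty closed affine subspace has a point $a$ nearest to the origin, and $\langle b-a,a\rangle=0$ for every $b$ in that subspace.

**Theorem 3.1.** *The target is visible if and only if some $h\in L^2(x)$ satisfies*

$$
\mathbb E(y_0\mid u)=\mathbb E\big(h(x)\mid u\big). \tag{2}
$$

**Proof.** Equation (2) says that $\mathbb E(wy_0)=\mathbb E(w\,h(x))$ for every weight $w$. Consider the affine set

$$
A=\{\hat w:\ \mathbb E(wy_0)=1\}\subseteq L^2(x).
$$

If $A$ is empty, then $\mathbb E(wy_0)=0$ for all $w$, and $h=0$ works. Otherwise let $a$ be the point of the closure of $A$ nearest to the origin. Visibility says that $a\neq0$, so we may put

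$$
h(x)=a/\|a\|^2 .
$$

Whenever $\mathbb E(wy_0)=1$, we have $\hat w-a\perp a$, and therefore

$$
\mathbb E\big(w\,h(x)\big)=\langle\hat w,a\rangle/\|a\|^2=1.
$$

So the two linear functionals of $w$ agree on the hyperplane $\{w:\mathbb E(wy_0)=1\}$. A hyperplane that misses the origin spans the whole space, so they agree on all weights.

Conversely, if (2) holds and $\mathbb E(wy_0)=1$, then $1=\langle\hat w,h\rangle\le\|\hat w\|\,\|h\|$. Hence the target is visible. ∎

Invariance has not been used yet. With a single time point, the theorem supplies the function $h^t$ of ZVG's Theorem 3.1.

In what follows, expectations at time $t$ are taken over the error terms first. By Fubini's theorem this is the ordinary expectation for any integrable variable. For $h\in L^2(x)$, the variable $h(x^t)$ is automatically integrable whenever $P(S=t)>0$.

**Theorem 3.2 (Main theorem).** *Assume invariance, completeness and visibility. Then there is exactly one $h\in L^2(x)$ such that*

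$$
\mathbb E\big(y_0^t\mid u^t,I^t\big)=\mathbb E\big(h(x^t)\mid u^t,I^t\big)\qquad\text{for all }t. \tag{3}
$$

*For all $t$ and $i$ with $P(I^t=i)>0$, this function satisfies*

$$
\mathbb E\big(y^t\mid\mathrm{do}(I^t=0),\,I^t=i\big)=\mathbb E\big(h(x^t)\mid I^t=i\big). \tag{4}
$$

*If $I^t$ follows a fixed schedule, or more generally is independent of $u^t$, the right side is $\mathbb E(h(x^t))$. Thus (1) holds at every time at which its left side is defined.*

**Proof.** By invariance, the functions

$$
\mu(v)=\mathbb E\,g^t(v,0,\epsilon_y^t),\qquad Kh(v)=\mathbb E\,h\big(f^t(v,\epsilon_x^t)\big)
$$

do not depend on $t$. Since the errors are independent of $(u^t,I^t)$, equation (3) reads $\mu(u^t)=Kh(u^t)$, and (2) reads $\mu(u)=Kh(u)$. The set of $v$ at which $\mu(v)=Kh(v)$ fails or is undefined is null at all times exactly when it is null at the reference time. So (3) is equivalent to (2), and Theorem 3.1 provides a solution. Averaging (3) given $I^t=i$ yields (4). If $I^t$ is independent of $u^t$, it is independent of $x^t$, and the conditioning on the right drops out.

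Let $k$ be the difference of two solutions. At each $t$ with $P(S=t)>0$, the variable $k(x^t)$ is square integrable and $\mathbb E(k(x^t)\mid u^t)=0$. Completeness gives $k(x^t)=0$ at these times, so $k(x)=0$. ∎

Uniqueness refers to the conditional identity (3), as it does in ZVG's proof. It is false for the averaged identity alone (Example 4).

### 3.2 Recovering the spectral hypotheses

By the converse in Theorem 3.1, any assumptions that yield an $h\in L^2(x)$ satisfying (3) imply visibility. We now check directly that the spectral assumptions imply it, without using Picard's theorem.

Those assumptions are phrased in terms of a singular system of $K:L^2(x)\to L^2(u)$. It consists of orthonormal sequences $\varphi_n\in L^2(x)$ and $\psi_n\in L^2(u)$ and numbers $\tau_n>0$, with $Kh=\sum_n\tau_n\langle h,\varphi_n\rangle\psi_n$. For $q$ in the closed span of the $\psi_n$, put

$$
C(q)=\Big(\sum_n\tau_n^{-2}\langle q,\psi_n\rangle^2\Big)^{1/2},
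$$

and put $C(q)=\infty$ for all other $q$. The hypothesis of Picard's theorem for the equation $Kh=q$ is $C(q)<\infty$.

ZVG apply that theorem to the conditional density $p_y(u)$ of $y_0$ at each value $y$. They obtain solutions $H(y,\cdot)$ of norm $C(p_y)$ and set $h=\int yH(y,\cdot)\,dy$. Condition (a) below says that this integral converges absolutely in $L^2(x)$. Condition (b) is the version for conditional means mentioned in Section 2. The measure $dy$ may be any $\sigma$-finite measure.

**Proposition 3.3.** *The target is visible if* (a) $\int|y|\,C(p_y)\,dy<\infty$, *or if* (b) $C(\mu)<\infty$.

**Proof.** For a weight $w$ we have $\langle\hat w,\varphi_n\rangle=\mathbb E(w\varphi_n)=\tau_n\langle w,\psi_n\rangle$. If $C(q)<\infty$, the Cauchy–Schwarz and Bessel inequalities give

$$
|\langle w,q\rangle|=\Big|\sum_n\tau_n^{-1}\langle q,\psi_n\rangle\langle\hat w,\varphi_n\rangle\Big|\le C(q)\,\|\hat w\|.
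$$

Now $\mathbb E(wy_0)$ equals $\int y\,\langle w,p_y\rangle\,dy$ in case (a) and $\langle w,\mu\rangle$ in case (b). In both cases it is bounded by a constant times $\|\hat w\|$. ∎

The singular system appears here only because these hypotheses are stated in terms of it. Theorem 3.2 also covers models in which $K$ is not compact, such as a continuous latent state observed without noise.

### 3.3 Finite panels without regularity conditions

With finitely many time points, (4) is a finite list of equations. The same projection then solves it in finite dimensions. We need only that no non-zero weight has zero trace, which is completeness in the direction opposite to Definition 3.3.

**Theorem 3.4.** *Suppose there are finitely many time points, $S$ is uniform on them, and the mechanisms are invariant. If $\hat w=0$ implies $w=0$ for every weight, then some bounded $h$ satisfies (4) for all $t$ and $i$ with $P(I^t=i)>0$.*

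**Proof.** For each such pair, the weight

$$
w_{t,i}=\frac{P(S=t,\ I^S=i\mid u)}{P(S=t,\ I^S=i)}
$$

satisfies $\mathbb E(w_{t,i}\,q(u))=\mathbb E(q(u^t)\mid I^t=i)$ for all integrable $q(u)$. Repeat the proof of Theorem 3.1 using only weights in the span of the $w_{t,i}$. The set $A$ is now finite dimensional, hence closed, and it misses the origin by hypothesis. The resulting $h$ is a multiple of a trace, so it is bounded. It satisfies $\mathbb E(w_{t,i}\,\mu(u))=\mathbb E(w_{t,i}\,Kh(u))$, which is (4). ∎

This $h$ is built from the laws at all dates. It need not be unique or satisfy (3).

## 4. Examples

Appendix A lists the technical conditions printed by ZVG as (T1)–(T3). Examples 1–3 satisfy these conditions and Definition 3.3 at every time, and all their mechanisms are invariant, including that of $u^t$. Yet no $h$ satisfies (1). Unless stated otherwise, $t=0,1,2,\dots$, the intervention starts at $t=1$, and it has no effect on the target.

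### 4.1 Why the hypotheses need correction

**Example 1 (Definition 3.3 does not give existence).** Let $u^t\in\{0,1\}$ flip with probability $1/4$ at each step, starting from $P(u^0=1)=3/4$. Let $x^t=0$ and $y^t=u^t$. Completeness is trivial, and (T1)–(T3) are finite sums. But $\mathbb E h(x^t)=h(0)$ is constant, while $\mathbb E y_0^t=\frac12+2^{-t-2}$ is not. The missing requirement is that $p_y$ lie in the closed span of the $\psi_n$.

**Example 2 (Overlap is needed).** In Example 1, take instead $u^0=0$ and $u^t=1-u^{t-1}$. At each date every variable is constant, so even conditions (a) and (b) hold date by date. But $\mathbb E y_0^t$ alternates between $0$ and $1$, while $\mathbb E h(x^t)$ is constant. Here no single date is a reference time.

**Example 3 (Solving for each $y$ is not enough).** Let $u^0\sim N(1,1)$ and

$$
u^t=-\tfrac12u^{t-1}+N(0,\tfrac34),\qquad x^t=u^t+N(0,1),
$$

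$$
P(y^t=\pm n\mid u^t=v)=2^{-n-1}(1\pm\cos nv),\qquad n=1,2,\dots
$$

The latent laws have the same null sets, completeness holds in both directions, and $C(p_y)<\infty$ for every $y$. ZVG's integral equation even has one solution $H$ valid at all times. Nevertheless no $h$ satisfies (1), as Appendix B proves. So the step from $H$ to $h$ requires a further assumption, such as (a).

### 4.2 How the conclusion must be read

**Example 4.** Let $x^t=y^t=u^t$, where the $u^t$ are independent and uniform on $\{-1,1\}$. Every function $h(x)=cx$ satisfies (1), but only $c=1$ gives (3). Uniqueness must therefore refer to (3).

Now let treatment be random, with $P(I^t=1\mid u^t)=\frac12+\frac14u^t$. The solution of (3) is still $h(x)=x$. The left side of (1) is $\frac12$ and the right side is $0$. So the conditioning in (4) must be kept when treatment depends on the latent state.

## 5. Conclusion

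Under invariant mechanisms, a square-integrable function satisfying (3) at all times exists exactly when the target is visible from the donors. It is obtained by one orthogonal projection, and completeness makes it unique. This proves the main theorem of ZVG in corrected form, under a condition that the spectral hypotheses imply and that cannot be weakened.

## Appendix A. The technical conditions as printed

In our notation, Appendix A of ZVG assumes:

- **(T1)** $\iint p(x\mid u)\,p(u\mid x)\,dx\,du<\infty$;
- **(T2)** $p_y\in L^2(u)$ for each $y$;
- **(T3)** $\sum_n\langle p_y,\psi_n\rangle^2<\infty$ for each $y$.

Condition (T1) makes $K$ a Hilbert–Schmidt operator, so a singular system exists. Condition (T3) follows from (T2) by Bessel's inequality and adds nothing.

Picard's theorem needs two more things. The terms in (T3) must carry the factors $\tau_n^{-2}$. Also, $p_y$ must lie in the closed span of the $\psi_n$, which is usually ensured by assuming that $q\mapsto\mathbb E(q\mid x)$ is injective on $L^2(u)$. Definition 3.3 is instead injectivity of $K$. Both requirements are present in the conditions of Miao et al. (2018); see Assumptions 7a–7d of Guo et al. (2025). Together they give $C(p_y)<\infty$. For an outcome with finitely many values, this already implies condition (a) of Proposition 3.3.

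## Appendix B. Details of Example 3

**The hypotheses hold.** Put $a_t=(-1/2)^t$. Then $u^t\sim N(a_t,1)$ and $x^t\sim N(a_t,2)$. The conditional laws of $x^t$ given $u^t$ and of $u^t$ given $x^t$ are full normal location families, so completeness holds in both directions. The integral in (T1) equals $2$. Each $p_y$ is bounded, which gives (T2) and (T3).

For standard normal $Z$ we have $\mathbb E\cos n(v+Z)=e^{-n^2/2}\cos nv$. Hence

$$
H(\pm n,x)=2^{-n-1}\big(1\pm e^{n^2/2}\cos nx\big)
$$

satisfies $KH(y,\cdot)=p_y$ at every latent value. It is bounded in $x$ for each $y$, so $C(p_y)\le\|H(y,\cdot)\|<\infty$ at every time.

**The conclusion fails.** Suppose that $h(x^t)$ is integrable and (1) holds for all $t\ge1$. For complex $z$, define

$$
F(z)=\frac1{\sqrt{4\pi}}\int h(\xi)\,e^{-(\xi-z)^2/4}\,d\xi,\qquad
G(z)=\sum_{n\ge1}n2^{-n}e^{-n^2/2}\cos nz .
$$

Then $F(a_t)=\mathbb E h(x^t)$. Since $\mu(v)=\sum_n n2^{-n}\cos nv$, we also have $G(a_t)=\mathbb E y_0^t$.

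The function $G$ is entire. The function $e^{z^2/4}F(z)$ is a two-sided Laplace transform that converges absolutely at $a_1=-\frac12$ and $a_2=\frac14$. So $F$ is holomorphic in the strip $-\frac12<\operatorname{Re}z<\frac14$, and there is a constant $M$ with $|F(\mathrm is)|\le Me^{s^2/4}$ for all real $s$.

By (1), $F$ and $G$ agree at the points $a_t$, which accumulate at $0$. They therefore agree throughout the strip. For a positive integer $k$, all terms of $G(\mathrm ik)$ are positive, and the term $n=k$ gives

$$
Me^{k^2/4}\ \ge\ G(\mathrm ik)\ \ge\ k2^{-k}e^{-k^2/2}\cosh(k^2)\ \ge\ 2^{-k-1}e^{k^2/2}.
$$

This is false for large $k$. ∎

Adding independent uniform noise on $(-\frac12,\frac12)$ to $y^t$ leaves $\mu$ unchanged and gives the same counterexample with Lebesgue densities throughout.
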